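# How Many Scenarios Is the Best Dual Linear Decision Rule Bound Worth in Two-Stage Robust Optimization?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Dual linear decision rules (LDRs) give a lower bound on a two-stage robust optimization problem for every distribution on its uncertainty set. We study the supremum of these bounds for strictly feasible linear problems with $k$ uncertain right hand side parameters. It always lies between the best bounds obtainable from $2$ and from $k+1$ scenarios. It equals the two-scenario bound on all instances if and only if the uncertainty set is an ellipsoid. On a polytope with more than $n$ vertices, all instances with at most $n$ design decisions admit an exact distribution if and only if the polytope is $n$-neighborly. The supremum is exact on all these instances if and only if any $n+1$ vertices can be placed along a chain of faces. These results correct a published statement that an exact distribution always exists. We also determine the fraction of the uncertainty set that the optimized bound is guaranteed to account for, exactly for balls and diamonds and asymptotically for boxes.**

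## I. Introduction

In a two-stage robust optimization problem, some decisions are fixed in advance, while others may respond to the uncertain parameters. Such problems are hard, and they are routinely approximated by making the response linear [1]. This yields an upper bound on the optimal value. Judging its quality requires a lower bound.

Two families of lower bounds are in common use. A *scenario bound* enforces the constraints at finitely many points of the uncertainty set. A *dual LDR bound*, introduced by Kuhn, Wiesemann and Georghiou [2], assigns a distribution to the uncertain parameters and restricts the Lagrange multipliers to be linear in them. A robust problem prescribes no distribution, so the distribution can be tuned to improve the bound.

Hadjiyiannis, Goulart and Kuhn [3] formalized this tuning problem. They state that a best distribution always exists and that its bound is exact [3, Theorem 3.2], and they go on to develop a scenario method. Bertsimas and de Ruiter [4] strengthened that method, and Georghiou, Tsoukalas and Wiesemann [5] constructed convergent hierarchies of bounds. Daryalal, Arslan and Bodur [6] optimize the distribution numerically for Lagrangian dual decision rules in multi-stage problems. Exactness over whole problem classes has been studied for *primal* LDRs [7], [8]. For the optimized dual LDR bound, we know of no general exactness result other than the statement in [3].

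That statement is correct in the absence of design decisions, and so the intractability conclusion drawn from it stands. In general, however, it fails. Its proof assumes that an optimal design remains optimal when a single worst-case scenario is fixed, which amounts to interchanging a minimum and a maximum. Section V gives a problem on a square whose optimal value is $8$ and whose best dual LDR bound is $6$.

We therefore ask what the best dual LDR bound does compute, and we measure its strength in scenarios. A dual LDR bound averages over the whole uncertainty set, yet it turns out never to be worth more than $k+1$ scenarios. Ellipsoids are exactly the sets on which it is always worth two. On polytopes, the face lattice determines whether it is exact for all problems with a given number of design decisions. We also quantify what is gained by adapting the distribution to the instance.

Several of our tools are classical. Lemma 2.1 combines a standard count of support constraints [9] with the elimination of adaptive decisions [10]. The decomposition used on ellipsoids is akin to the rank-one decomposition of Sturm and Zhang [11], and the converse starts from John's theorem [12]. The random scenario sets in Section V borrow from hyperplane rounding [13] and random access codes [14].

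Section II sets up the two families of bounds, and Section III compares them. Section IV characterizes exactness on polytopes. Section V treats specific uncertainty sets.

*Notation:* A star on a problem denotes its optimal value, and $\mathscr K^*$ is the dual of a cone $\mathscr K$. A convex body is a compact convex set with non-empty interior. All faces are exposed faces, and a body counts as a face of itself. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones.

## II. Problem Statement

Let $U\subset\mathbb R^k$ be a convex body, let $\Xi=\{1\}\times U$, and let $\mathscr K$ be the cone generated by $\Xi$. We identify $\xi=(1,u)$ with $u$ when convenient. As in [3], we consider

$$
\begin{array}{ll}
\inf & c^\top x+t\\
\text{s.t.} & d^\top y(\xi)\le t,\quad Ax+By(\xi)\le C\xi\qquad\forall \xi\in\Xi,
\end{array}\tag{$\mathscr P$}
$$

where $x\in\mathbb R^{n_1}$ collects the design decisions, $y$ is a continuous decision rule, and $A,B,C$ have $m$ rows. An *instance* on $\Xi$ is a choice of $(A,B,C,c,d)$, of any dimensions, for which $\mathscr P^*$ is finite and some $(x,t,y)$ satisfies all inequalities strictly.

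For a non-empty compact set $Z\subseteq\Xi$, let $\mathscr P(Z)$ be the problem with $Z$ in place of $\Xi$. The *best $N$-scenario bound* is

$$S_N:=\max_{z_1,\dots,z_N\in\Xi}\mathscr P^*(\{z_1,\dots,z_N\}).$$

For a distribution $\mathbb P$ on $\Xi$, the dual LDR bound is the optimal value of

$$
\begin{array}{ll}
\inf & c^\top x+t\\
\text{s.t.} & \mathbb E_{\mathbb P}\big[(t-d^\top y(\xi))\,\xi\big]\in\mathscr K\\
& \mathbb E_{\mathbb P}\big[(C\xi-Ax-By(\xi))_i\,\xi\big]\in\mathscr K,\quad i=1,\dots,m.
\end{array}\tag{$\mathscr L(\mathbb P)$}
$$

This is a relaxation of $\mathscr P$. Our subject is the *best dual LDR bound*

$$L:=\sup_{\mathbb P}\mathscr L^*(\mathbb P)\le\mathscr P^*.$$

*Remark 1:* We read the expectation constraints of [3] in the order induced by $\mathscr K$. This corresponds to multipliers that are linear and nonnegative on $\Xi$, as in [2]. Remark 2 treats the stronger variant in which they need only be nonnegative on the support of $\mathbb P$.

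**Lemma 2.1:** For every instance, the following hold.

(i) The function $(z_1,\dots,z_N)\mapsto\mathscr P^*(\{z_1,\dots,z_N\})$ is finite, convex and continuous on $\Xi^N$. In particular, $S_N$ is attained at extreme points.

(ii) For every non-empty compact $Z\subseteq\Xi$, there is a set $Z'$ of at most $n_1+1$ extreme points of $\operatorname{conv}Z$ with $\mathscr P^*(Z)=\mathscr P^*(\operatorname{conv}Z)=\mathscr P^*(Z')$. In particular, $S_{n_1+1}=\mathscr P^*$.

*Proof:* (i) The scenario problem is a feasible linear program. If it were unbounded, some $(\bar x,\bar y)$ would satisfy $A\bar x+B\bar y\le0$ and $c^\top\bar x+d^\top\bar y<0$, and $\mathscr P$ would be unbounded too. By duality, its value is a maximum of finitely many linear functions of its right hand side.

(ii) Eliminating $y$ from the constraints for a single $\xi$ leaves finitely many inequalities $a_i^\top(x,t)\le b_i^\top\xi$. Where they hold, the feasible $y$ of least norm is continuous in $\xi$. Hence $\mathscr P(Z)$ is equivalent to the linear program with constraints $a_i^\top(x,t)\le\min_{\xi\in Z}b_i^\top\xi$. Each minimum is unchanged by passing to $\operatorname{conv}Z$ and is attained at an extreme point. A basic optimal dual solution selects at most $n_1+1$ constraints that determine the optimal value. ■

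We will repeatedly use the following *test instance*, defined by vectors $g_1,\dots,g_N\in\mathbb R^{k+1}$:

$$
\begin{array}{ll}
\inf & x_1+\dots+x_{N-1}+t\\
\text{s.t.} & x_j\ge g_j^\top\xi\ \ (j<N),\qquad t\ge y(\xi)\ge g_N^\top\xi\qquad\forall\xi\in\Xi.
\end{array}\tag{1}
$$

It has $N-1$ design decisions and satisfies $\mathscr P^*(Z)=\sum_j\max_{\xi\in Z}g_j^\top\xi$.

We also need John's theorem [12]. After an invertible affine change of coordinates, $U$ lies in the unit ball, and its points on the unit sphere carry a distribution with mean $0$ and covariance $I/k$. If $U=-U$, the change of coordinates can be taken to be linear. Such changes affect none of our bounds.

## III. Dual LDR Bounds versus Scenario Bounds

We first show how a distribution can imitate a scenario set. For $\ell\in\mathscr K^*$ with $\mathbb E_{\mathbb P}[\ell^\top\xi]>0$, define the reweighted distribution

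$$\mathbb P_\ell(\mathrm d\xi):=\frac{\ell^\top\xi}{\mathbb E_{\mathbb P}[\ell^\top\xi]}\,\mathbb P(\mathrm d\xi).$$

The means of all these distributions form a convex set $M_{\mathbb P}\subseteq\Xi$.

**Lemma 3.1:** We have $\mathscr L^*(\mathbb P)\ge\mathscr P^*(Z)$ for every non-empty finite $Z\subseteq M_{\mathbb P}$. For the test instance (1),

$$\mathscr L^*(\mathbb P)=\sum_{j=1}^N\sup_{z\in M_{\mathbb P}}g_j^\top z.$$

*Proof:* A scalar function $s$ satisfies $\mathbb E_{\mathbb P}[s(\xi)\xi]\in\mathscr K$ if and only if $\mathbb E_{\mathbb P}[s(\xi)\ell^\top\xi]\ge0$ for all $\ell\in\mathscr K^*$. Weights $\ell^\top\xi$ of mean zero vanish almost surely and can be ignored. Thus $\mathscr L(\mathbb P)$ requires precisely that the constraints of $\mathscr P$ hold in expectation under every $\mathbb P_\ell$.

Given a feasible solution, choose for each $z\in Z$ a distribution $\mathbb P_\ell$ with mean $z$, and assign to $z$ the decision $\mathbb E_{\mathbb P_\ell}[y(\xi)]$. This is feasible in $\mathscr P(Z)$ at the same cost. For (1), the constraints force $x_j\ge g_j^\top z$ and $t\ge g_N^\top z$ on $M_{\mathbb P}$. These conditions are also sufficient, as we may take $y\equiv t$. ■

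We call a finite set $Z\subseteq\Xi$ *flagged* if its elements can be numbered $z_1,\dots,z_N$ so that

$$z_j\in F_j\quad\text{for some faces}\quad F_1\subsetneq F_2\subsetneq\dots\subsetneq F_N\ \text{ of }\Xi.$$

**Proposition 3.2:** If $Z$ is flagged, then $L\ge\mathscr P^*(Z)$.

*Proof:* For $j\ge2$, the set $F_j\setminus F_{j-1}$ is dense in $F_j$. By Lemma 2.1(i), we may therefore assume that $z_j\notin F_{j-1}$. Let $\ell_1^\top\xi\equiv1$ on $\Xi$, and for $j\ge2$ choose $\ell_j\in\mathscr K^*$ whose zero set in $\Xi$ is $F_{j-1}$. Then $\ell_j^\top z_j>0$, and $\ell_j^\top z_i=0$ for $i<j$.

Let $\mathbb P$ give $z_j$ a mass proportional to $\delta^j$. As $\delta\downarrow0$, the mean of $\mathbb P_{\ell_j}$ tends to $z_j$ for every $j$. The claim follows from Lemmas 3.1 and 2.1(i). ■

For upper bounds on $L$, we freeze the optimal multipliers and vary the distribution. The key observation is that the multipliers remain feasible as long as the mean is preserved.

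**Lemma 3.3:** Let $\mathbb P$ have mean $\mu$, and let $V$ be the linear span of its support. There is a quadratic function $f$ on $V$ such that $\mathscr L^*(\mathbb P)=\mathbb E_{\mathbb P}[f]$ and

$$\mathbb E_{\mathbb Q}[f]\le\mathscr P^*(\operatorname{supp}\mathbb Q)$$

for every finitely supported distribution $\mathbb Q$ on $\Xi\cap V$ with mean $\mu$.

*Proof:* Problem $\mathscr L(\mathbb P)$ depends on $y$ only through $\mathbb E_{\mathbb P}[y(\xi)\xi^\top]$. Projecting in $L^2(\mathbb P)$, we may assume that $y(\xi)=Y\xi$. We obtain a finite-dimensional conic program over the cone $\mathscr K\cap V$ in the space $V$. Its value lies between $\mathscr P^*(\{\mu\})$ and $\mathscr P^*$ and is therefore finite.

The point $\mu$ is interior to this cone. Indeed, a linear form on $V$ that is nonnegative on the cone and zero at $\mu$ vanishes on the support of $\mathbb P$, and hence on $V$. A slack function $s\ge\varepsilon>0$ satisfies $\mathbb E_{\mathbb P}[s(\xi)\xi]\in\varepsilon\mu+(\mathscr K\cap V)$. Strict feasibility of $\mathscr P$ thus implies Slater's condition.

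By conic duality, there are linear maps $r:V\to\mathbb R$ and $p:V\to\mathbb R^m$, nonnegative on $\mathscr K\cap V$, such that

$$\mathscr L^*(\mathbb P)=\inf_{x,t,Y}\ c^\top x+t+\mathbb E_{\mathbb P}\big[r(\xi)(d^\top Y\xi-t)+p(\xi)^\top(Ax+BY\xi-C\xi)\big].$$

The coefficients of $t$, $x$ and $Y$ must vanish, which gives

$$r(\mu)=1,\qquad A^\top p(\mu)=-c,\qquad B^\top p(\xi)+d\,r(\xi)=0\quad\forall\xi\in V.\tag{2}$$

For the last identity, note that a linear function orthogonal in $L^2(\mathbb P)$ to all linear functions vanishes on $V$. Hence $\mathscr L^*(\mathbb P)=\mathbb E_{\mathbb P}[f]$ for $f(\xi):=-p(\xi)^\top C\xi$.

If $(x,t,y)$ is feasible in $\mathscr P(\operatorname{supp}\mathbb Q)$, then (2) yields

$$0\le\mathbb E_{\mathbb Q}\big[r\,(t-d^\top y)+p^\top(C\xi-Ax-By)\big]=c^\top x+t-\mathbb E_{\mathbb Q}[f].\qquad■$$

**Theorem 3.4:** Every instance satisfies $S_2\le L\le S_{k+1}$.

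*Proof:* Any pair containing an exposed point $z_1$ is flagged, through the chain $\{z_1\}\subsetneq\Xi$. Exposed points are dense among extreme points [15, Theorem 18.6]. Proposition 3.2 and Lemma 2.1(i) therefore give $L\ge S_2$.

Next, fix $\mathbb P$ and take $f$ from Lemma 3.3. By Carathéodory's theorem, some finitely supported distribution on $\Xi\cap V$ has the same mean and the same expectation of $f$. Keep its atoms, and maximize the expectation of $f$ over their weights subject to the $k+1$ equations that fix the total mass and the mean. A basic optimal solution $\mathbb Q$ has at most $k+1$ atoms. Hence $\mathscr L^*(\mathbb P)\le\mathbb E_{\mathbb Q}[f]\le S_{k+1}$. ■

*Remark 2:* Suppose that $\mathscr K$ is replaced in $\mathscr L(\mathbb P)$ by the convex cone generated by the support of $\mathbb P$. Then the supremum over $\mathbb P$ equals $S_{k+1}$. The proof of the upper bound applies with $\operatorname{conv}(\operatorname{supp}\mathbb P)$ in place of $\Xi\cap V$. Conversely, if the support $Z$ consists of $k+1$ linearly independent points, the modified constraints are those of $\mathscr P(Z)$. Such tuples are dense in $\Xi^{k+1}$.

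The next result identifies the sets on which the lower estimate in Theorem 3.4 is always an equality.

**Theorem 3.5 (Ellipsoids):** We have $L=S_2$ for every instance on $\Xi$ if and only if $U$ is an ellipsoid.

*Proof:* Necessity is proved in the Appendix. For sufficiency, fix $\mathbb P$ and take $V$ and $f$ from Lemma 3.3. If $\mathbb P$ is a Dirac distribution, that lemma gives $\mathscr L^*(\mathbb P)\le S_1$. Otherwise, choose affine coordinates in which the ellipsoid $\Xi\cap V$ is a unit ball. Let $\bar u$ be the mean of $\mathbb P$, and let $\sum_i\sigma_iv_iv_i^\top$ be the spectral decomposition of its covariance. Then

$$0<\tau:=\sum_i\sigma_i\le1-|\bar u|^2.$$

The line $\bar u+sv_i$ meets the unit sphere at $s=a_i>0$ and $s=-b_i<0$, where $a_ib_i=1-|\bar u|^2$. Put $\theta=\sqrt{\tau/(1-|\bar u|^2)}\le1$. Let $\mathbb Q_i$ be the distribution with mean $\bar u$ on the two points $\bar u+\theta a_iv_i$ and $\bar u-\theta b_iv_i$. Its covariance is $\tau v_iv_i^\top$.

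The mixture $\sum_i(\sigma_i/\tau)\mathbb Q_i$ thus has the same first and second moments as $\mathbb P$. Since $f$ is quadratic,

$$\mathscr L^*(\mathbb P)=\sum_i\frac{\sigma_i}{\tau}\,\mathbb E_{\mathbb Q_i}[f]\le\sum_i\frac{\sigma_i}{\tau}\,\mathscr P^*(\operatorname{supp}\mathbb Q_i)\le S_2.\qquad■$$

*Remark 3:* The pairs in this proof depend only on $\mathbb P$. For example, consider the uniform distribution on the unit ball, which serves as a benchmark in [3]. On every instance, its bound is at most the average of the $k$ two-scenario bounds given by the endpoints of the coordinate axes.

## IV. Exactness on Polyhedral Uncertainty Sets

Throughout this section, $n\ge1$ and $\Xi$ is a polytope with at least $n+1$ vertices. We distinguish two questions: whether some distribution is exact, and whether the supremum $L$ is exact.

Both necessity proofs use the same instance. Given distinct vertices $z_1,\dots,z_N$ with $N=n+1$, choose $g_j$ such that $g_j^\top\xi\le0$ on $\Xi$, with equality only at $z_j$. The test instance (1) then has $n$ design decisions and $\mathscr P^*=0$. Fix a finite set $\mathcal G$ of generators of $\mathscr K^*$. Every $\mathbb P_\ell$ is a mixture of distributions reweighted by generators, so Lemma 3.1 gives

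$$\mathscr L^*(\mathbb P)=\sum_{j=1}^N\max\big\{\mathbb E_{\mathbb P_\ell}[g_j^\top\xi]:\ \ell\in\mathcal G,\ \mathbb E_{\mathbb P}[\ell^\top\xi]>0\big\}.\tag{3}$$

A polytope is *$n$-neighborly* if any $n$ of its vertices form the vertex set of a face.

**Theorem 4.1 (Exact distributions):** Every instance with $n_1\le n$ admits a distribution with $\mathscr L^*(\mathbb P)=\mathscr P^*$ if and only if $\Xi$ is $n$-neighborly.

*Proof:* Let $\Xi$ be $n$-neighborly. By Lemma 2.1(ii), $\mathscr P^*=\mathscr P^*(Z)$ for a set $Z$ of $n+1$ vertices. For $z\in Z$, choose $\ell\in\mathscr K^*$ whose zero set in $\Xi$ is the face with vertex set $Z\setminus\{z\}$. If $\mathbb P$ is uniform on $Z$, then $\mathbb P_\ell$ is concentrated at $z$. Hence $Z\subseteq M_{\mathbb P}$, and Lemma 3.1 shows that $\mathbb P$ is exact.

Conversely, fix $n$ vertices $z_1,\dots,z_n$, and let $z_N$ be any other vertex. If (3) is zero for some $\mathbb P$, then for each $j$ some $\mathbb P_{\ell_j}$ is concentrated at $z_j$. Thus every $z_j$ is an atom of $\mathbb P$. It follows that $\ell_N$ vanishes at $z_1,\dots,z_n$ but not at $z_N$. As $z_N$ was arbitrary, the smallest face containing $z_1,\dots,z_n$ has no other vertex. ■

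A sequence of distributions can achieve more than any single one, because its masses may vanish at different rates. Proposition 3.2 exploits this. We now show that its construction accounts for every case in which $L$ is exact on all instances with $n_1\le n$.

**Theorem 4.2 (Exact supremum):** The following are equivalent.

(a) $L=\mathscr P^*$ for every instance with $n_1\le n$.

(b) $L\ge S_{n+1}$ for every instance.

(c) Every set of $n+1$ vertices of $\Xi$ is flagged.

*Proof:* Proposition 3.2 and Lemma 2.1 give (c)⇒(b)⇒(a). Assume (a), and fix distinct vertices $z_1,\dots,z_N$. There are distributions $\mathbb P^\nu$ along which (3) tends to zero. Each summand is nonpositive and hence tends to zero as well.

After passing to a subsequence, the maximizing generators $\ell_1,\dots,\ell_N$ do not depend on $\nu$. After passing to a further subsequence and renumbering, the numbers $\varepsilon_j^\nu:=\mathbb E_{\mathbb P^\nu}[\ell_j^\top\xi]$ satisfy

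$$\varepsilon_1^\nu\ge\varepsilon_2^\nu\ge\dots\ge\varepsilon_N^\nu>0.\tag{4}$$

Choose disjoint relatively open neighborhoods $W_i\subseteq\Xi$ of the $z_i$. Take them so small that $\ell_j^\top\xi$ is bounded away from zero on $W_i$ whenever $\ell_j^\top z_i>0$. Outside $W_j$, the function $g_j^\top\xi$ is bounded above by a negative constant. Therefore $\mathbb P^\nu_{\ell_j}(W_j)\to1$, and so

$$\int_{W_i}\ell_j^\top\xi\ \mathbb P^\nu(\mathrm d\xi)=\begin{cases}(1+o(1))\,\varepsilon_j^\nu&\text{if }i=j,\\ o(\varepsilon_j^\nu)&\text{if }i\ne j.\end{cases}\tag{5}$$

We claim that the faces

$$F_j:=\{\xi\in\Xi:\ \ell_i^\top\xi=0\ \text{ for all }i>j\}$$

form the required chain.

Suppose first that $\ell_j^\top z_i>0$ for some $i<j$. Then $\ell_i^\top\xi\le\kappa\,\ell_j^\top\xi$ on $W_i$ for a constant $\kappa$. Integrating over $W_i$ and using (5) gives $\varepsilon_i^\nu=o(\varepsilon_j^\nu)$, contrary to (4). Hence $z_i\in F_i$ for all $i$.

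Suppose next that $F_{j-1}=F_j$ for some $j\ge2$. Then $\ell_j$ vanishes at every vertex at which $\sum_{i>j}\ell_i$ vanishes. As there are finitely many vertices, there is a constant $\kappa$ with

$$\ell_j^\top\xi\le\kappa\sum_{i>j}\ell_i^\top\xi\qquad\forall\xi\in\Xi.$$

Integrating over $W_j$ and using (4) and (5) gives $\varepsilon_j^\nu=o(\varepsilon_j^\nu)$, which is impossible. All inclusions are therefore strict. ■

Cyclic polytopes are $\lfloor k/2\rfloor$-neighborly and can have arbitrarily many vertices [16]. On them, an exact distribution exists whenever $n_1\le k/2$. The uncertainty sets used in [3] behave very differently. These are the box, the diamond and the ball, that is, the unit balls of the $\infty$-, $1$- and $2$-norms.

**Corollary 4.3:** Let $k\ge2$, and consider all instances with $n_1\le n$. On the box and the diamond, they all admit an exact distribution if and only if $n\le1$, and they all satisfy $L=\mathscr P^*$ if and only if $n\le2$. On the ball, by contrast, they all satisfy $L=\mathscr P^*$ if and only if $n\le1$.

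*Proof:* In the box and the diamond, two vertices lie in a common proper face exactly when they are not antipodal. These polytopes are thus $1$-neighborly but not $2$-neighborly. Any three vertices include a non-antipodal pair $z_1,z_2$ in a proper face $F$, and the chain $\{z_1\}\subsetneq F\subsetneq\Xi$ shows that the three are flagged. A union of two antipodal pairs is not flagged, as no three of its points lie in a proper face.

On the ball we have $L=S_2$, which is exact for $n_1\le1$. It is not exact for a test instance whose three linear functions are uniquely maximized at three different points. ■

## V. Examples and Performance Guarantees

### A. A Square Uncertainty Set

Let $U=[-1,1]^2$, and consider (1) with the four functions $\pm u_1\pm u_2$. This instance has three design decisions and $\mathscr P^*=8$. Any single scenario gives the bound $0$, and any three vertices give $2+2+2+0=6$. Three vertices are always flagged, so Proposition 3.2 and Theorem 3.4 yield

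$$S_1=0,\qquad L=S_3=6,\qquad\mathscr P^*=8.$$

This contradicts [3, Theorems 3.2 and 4.2]. By Remark 2, the stronger reading of the dual LDR bound also has supremum $6$. A constant decision rule is optimal here, yet no dual LDR bound can certify its optimality.

If one of the four functions is dropped, then $L=\mathscr P^*=6$. However, two of the three maximizing vertices are antipodal. The proof of Theorem 4.1 then shows that no distribution attains $L$. A best distribution may therefore fail to exist.

### B. Balls, Boxes and Diamonds

When a bound is not exact, we can ask how much of the uncertainty it accounts for. Let $U=-U$, and put $\Xi_\rho=\{1\}\times\rho U$ for $\rho\in[0,1]$. Define

$$
\begin{aligned}
\gamma_0&:=\sup\{\rho:\ \text{some }\mathbb P\text{ satisfies }\mathscr L^*(\mathbb P)\ge\mathscr P^*(\Xi_\rho)\text{ for all instances}\},\\
\gamma&:=\sup\{\rho:\ L\ge\mathscr P^*(\Xi_\rho)\text{ for all instances}\}.
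\end{aligned}
$$

Thus $\gamma_0$ is the best guarantee for a distribution chosen in advance, while $\gamma$ is the guarantee when the distribution is adapted to the instance.

**Theorem 5.1:** Every convex body $U=-U$ has $\gamma_0=1/k$. For the ball, the box and the diamond, $\gamma$ is given in Table I, where asymptotic statements refer to $k\to\infty$.

**TABLE I. Guarantees for fixed and optimized distributions**

| Uncertainty set | Fixed ($\gamma_0$) | Optimized ($\gamma$) |
|---|---|---|
| Ball | $1/k$ | $\dfrac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}\sim\sqrt{\dfrac{2}{\pi k}}$ |
| Box | $1/k$ | $(1+o(1))\sqrt{\dfrac{2\ln k}{k}}$ |
| Diamond | $1/k$ | $\dfrac{k+1}{2k}$ |

*Proof: a) Fixed distributions.* Let $\mathbb P$ have mean $\bar u$ and invertible covariance $\Sigma$. An affine weight of mean one has the form $1+w^\top(u-\bar u)$, and it moves the mean to $\bar u+\Sigma w$. Hence

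$$b\in M_{\mathbb P}\iff1+(b-\bar u)^\top\Sigma^{-1}(u-\bar u)\ge0\quad\forall u\in U.\tag{6}$$

For John's distribution, (6) holds for all $b\in U/k$. Lemmas 2.1(ii) and 3.1 give $\gamma_0\ge1/k$.

Conversely, suppose that $\mathbb P$ guarantees some $\rho>0$. The test instances with $N=1$ show that $\Xi_\rho$ lies in the closure of the convex set $M_{\mathbb P}$. Thus $\Sigma$ is invertible, and $M_{\mathbb P}$ is closed by (6). Substituting $b=-\rho u$ in (6) and taking expectations gives $1-\rho k\ge0$.

*b) Two estimates for $\gamma$.* Suppose that $Z$ is a random flagged set, and that each extreme point $u$ of $U$ can be rounded to a random point $\hat u\in\operatorname{conv}Z$ with $\mathbb E[\hat u]=\rho u$. By Lemma 2.1, Jensen's inequality and Proposition 3.2, there are finitely many extreme points $u^j$ with

$$\mathscr P^*(\Xi_\rho)=\mathscr P^*(\{\rho u^j\}_j)\le\mathbb E\,\mathscr P^*(\{\hat u^j\}_j)\le\mathbb E\,\mathscr P^*(Z)\le L.$$

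Hence $\gamma\ge\rho$.

For an upper estimate, let $a$ be a finitely supported random vector whose realizations satisfy $\max_{u\in U}a^\top u=1$. Form (1) from the functions $a^\top u$, weighted by their probabilities. This instance has $\mathscr P^*(\Xi_\rho)=\rho$ and $\mathscr P^*(Z)=\mathbb E\max_{u\in Z}a^\top u$. In particular, $\gamma\le L$ for this instance.

*c) The ball.* Let $\theta$ be uniform on the unit sphere. Take $Z=\{\pm\theta\}$ and $\hat u=\operatorname{sgn}(\theta^\top u)\,\theta$. By rotational symmetry, $\mathbb E[\hat u]=\mathbb E|\theta_1|\,u$, and $\mathbb E|\theta_1|$ is the value in Table I.

Conversely, $\mathbb E\max(\theta^\top u,\theta^\top u')=\tfrac12|u-u'|\,\mathbb E|\theta_1|\le\mathbb E|\theta_1|$ for all $u,u'\in U$. The integrands are uniformly Lipschitz in $\theta$. Taking $a$ to be a fine discretization of $\theta$ thus makes $L=S_2$ arbitrarily close to $\mathbb E|\theta_1|$.

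*d) The diamond.* Let $Z$ consist of the $k$ vertices of a uniformly random facet and the antipode of a uniformly chosen one of them. The facet is a simplex, so $Z$ is flagged. Moreover, $0\in\operatorname{conv}Z$. Put $\hat u=u$ if $u\in Z$, and $\hat u=0$ otherwise. Then $\mathbb E[\hat u]=\frac{k+1}{2k}u$.

Conversely, let $a$ be uniform on the $2k$ vertices. For a vertex set $Z$, the value $\max_{u\in Z}a^\top u$ is $1$ if $a\in Z$ and at most $0$ otherwise. Hence $L\le S_{k+1}\le(k+1)/(2k)$.

*e) The box.* For $k\ge3$, let $N=\lceil k/\ln k\rceil$. Choose a face of codimension $N-1$ uniformly at random, and let $Z$ consist of $N$ independent uniform draws from its vertices. This face starts a chain of $N$ faces, so $Z$ is flagged. Let $\hat u$ be the first draw that maximizes the inner product with $u$. By symmetry,

$$\mathbb E[\hat u]=\rho u,\qquad k\rho=\mathbb E\max_{j\le N}X_j,$$

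where the $X_j$ are independent sums of $k-N+1$ random signs.

For fixed $\lambda\in(0,1)$, the binomial tail estimate [17, Section VII.6] gives

$$\Pr\big(X_1\ge\lambda\sqrt{2k\ln k}\big)=k^{-\lambda^2+o(1)}.$$

The maximum therefore reaches this threshold with probability tending to one. Its negative part has expectation at most $\mathbb E|X_1|\le\sqrt k$. Letting $\lambda\uparrow1$ yields $\gamma\ge(1-o(1))\sqrt{2\ln k/k}$.

Conversely, let $a$ be uniform on $\{\pm1/k\}^k$. Then $\mathbb E\,e^{sa^\top u}\le e^{s^2/(2k)}$ for all $u\in U$ and $s>0$. Jensen's inequality gives

$$L\le S_{k+1}\le\min_{s>0}\Big(\frac{\ln(k+1)}{s}+\frac{s}{2k}\Big)=\sqrt{\frac{2\ln(k+1)}{k}}.\qquad■$$

## Appendix

*Proof of necessity in Theorem 3.5.* Suppose that $U$ is not an ellipsoid. We first find an ellipsoid $E\supseteq U$ and a point $\bar u$ with the following property:

> (∗) The point $\bar u$ is the mean of a distribution on $U\cap\partial E$, but of no such distribution with at most two atoms.

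We then turn (∗) into an instance with $L>S_2$.

*a) Choice of $\bar u$.* Use the coordinates of John's theorem, and let $T$ be the intersection of $U$ with the unit sphere. The set $\operatorname{conv}T$ is a convex body different from the unit ball, so its boundary meets the open unit ball. Points with a unique supporting hyperplane are dense in the boundary of any convex body, because convex functions are differentiable on a dense set [15, Theorem 25.5]. Choose such a boundary point $w$ of $\operatorname{conv}T$ with $|w|<1$.

Write its supporting hyperplane as $\{\alpha=0\}$, where $\alpha$ is affine and nonnegative on $T$. Put $T_0=T\cap\{\alpha=0\}$, so that $w\in\operatorname{conv}T_0$. Pick $v\in T$ with $\alpha(v)>0$, and set $\bar u=(v+w)/2$.

The point $\bar u$ is interior to $\operatorname{conv}T$, and hence to $U$. Otherwise, a supporting hyperplane at $\bar u$ would contain both $v$ and $w$, contradicting uniqueness at $w$.

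By construction, $\bar u$ is the mean of a distribution on $T_0\cup\{v\}$. No such distribution has at most two atoms. Indeed, one atom would have to be $v$, since $\alpha(\bar u)>0$. The other would lie in $T_0$ and on the line through $v$ and $\bar u$. It would thus equal $w$, which is not on the sphere.

*b) Choice of $E$.* The quadratic function $h(u)=\alpha(u)(1-v^\top u)$ is nonnegative on $T$, and its zero set in $T$ is $T_0\cup\{v\}$. For $\varepsilon>0$, put $q_\varepsilon(u)=|u|^2-\varepsilon h(u)$ and consider

$$\max\{\mathbb E_{\mathbb Q}[q_\varepsilon]:\ \mathbb Q\text{ is a distribution on }U\text{ with mean }\bar u\}.\tag{7}$$

The maximum is attained by compactness. It is at least $1$ by step a).

For all sufficiently small $\varepsilon$, no maximizer has at most two atoms. Otherwise, there would be such maximizers $\mathbb Q_\varepsilon$ along a sequence $\varepsilon\downarrow0$, and they would satisfy

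$$0\le1-\mathbb E_{\mathbb Q_\varepsilon}|u|^2\le-\varepsilon\,\mathbb E_{\mathbb Q_\varepsilon}[h].$$

A subsequential limit $\mathbb Q$ would have mean $\bar u$ and at most two atoms. It would also satisfy $\mathbb E_{\mathbb Q}|u|^2=1$ and $\mathbb E_{\mathbb Q}[h]\le0$. It would therefore be supported on $T_0\cup\{v\}$, contradicting step a).

Fix such an $\varepsilon$, small enough that $q_\varepsilon$ is strictly convex. The optimal value of (7) is a concave function of the prescribed mean, and it majorizes $q_\varepsilon$ on $U$. It has a supergradient at the interior point $\bar u$. Hence there is an affine function $\beta\ge q_\varepsilon$ on $U$ such that $\beta(\bar u)$ is the optimal value of (7).

The set $E=\{q_\varepsilon\le\beta\}$ is an ellipsoid containing $U$. A distribution on $U$ with mean $\bar u$ solves (7) exactly when it is supported on $\partial E$. This proves (∗).

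*c) The instance and its dual LDR bound.* Change coordinates so that $E$ is the unit ball. Let $\mathbb P$ be a distribution on $U\cap\partial E$ with mean $\bar u$. For a polytope $\Pi=\{\eta:G\eta\le g\}\supseteq U$ and a number $\delta>0$, consider

$$
\begin{array}{ll}
\inf&\bar u^\top x+t\\
\text{s.t.}&g^\top y(\xi)\le t,\quad y(\xi)\ge0,\quad-\delta\mathbf 1\le G^\top y(\xi)+x-u\le\delta\mathbf 1\qquad\forall\xi\in\Xi.
\end{array}\tag{8}
$$

As $\Pi$ is bounded, $G$ has full column rank, and $G^\top y^0=0$ for some $y^0>0$. The choice $x=0$ and $y(\xi)=G(G^\top G)^{-1}u+sy^0$ is strictly feasible if first $s$ and then $t$ are taken large enough.

Let $(x,t,y)$ be feasible in $\mathscr L(\mathbb P)$, and put $e=G^\top y+x-u$. Each constraint of (8) holds in expectation after multiplication by any affine function that is nonnegative on $U$. Multiply $\delta\pm e_i\ge0$ by $(1\pm u_i)/2$ and sum, to obtain $\mathbb E_{\mathbb P}[u^\top e]\ge-k\delta$. Multiplying $y\ge0$ by $g-Gu$ then gives

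$$t\ge\mathbb E_{\mathbb P}[g^\top y]\ge\mathbb E_{\mathbb P}[u^\top G^\top y]=\mathbb E_{\mathbb P}[u^\top(e+u-x)]\ge1-k\delta-\bar u^\top x.$$

Thus $L\ge1-k\delta$. In particular, (8) has a finite optimal value and is an instance.

*d) The two-scenario bound.* Setting $\delta=0$ can only increase a scenario bound. The second-stage cost then becomes $\max_{\eta\in\Pi}\eta^\top(u-x)$. Linear programming duality in $x$ shows that $S_2\le\sigma(\Pi)$, where

$$\sigma(\Pi):=\max\Big\{\sum_{j=1}^2\lambda_j(\eta^j)^\top u^j:\ \lambda\ge0,\ \lambda_1+\lambda_2=1,\ u^j\in U,\ \eta^j\in\Pi,\ \sum_{j=1}^2\lambda_j\eta^j=\bar u\Big\}.$$

With $U$ in place of $\Pi$, this maximum is strictly less than $1$. Indeed, $U$ lies in the unit ball, so the value $1$ would force $\eta^j=u^j\in U\cap\partial E$ whenever $\lambda_j>0$. This is excluded by (∗).

By compactness, $\sigma(\Pi)<1$ for every polytope $\Pi\supseteq U$ that is sufficiently close to $U$ in Hausdorff distance. Fix such a polytope, and choose $0<\delta<(1-\sigma(\Pi))/k$. Then $S_2\le\sigma(\Pi)<1-k\delta\le L$. ■
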